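# The Log-Sobolev Constant of Low-Rank Copulas: Sharp Limits on Dimension Reduction with Exact Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copula active subspace method approximates a law with standard Gaussian marginals on $\mathbb R^d$ by a Gaussian density times a factor of $r$ linear coordinates. The approximation generally has the wrong marginals. We ask how much dependence it can retain if its marginals must be exact. The Gaussian log-Sobolev inequality bounds its KL gain over independence by $\frac12$ times the retained trace of the copula score covariance. For a uniformly random subspace of fixed rank $r\ge2$, we prove that the best constant has exact order $d^{-1/(r-1)}$. The same order holds at every rank up to a logarithmic factor, so the constant tends to zero if and only if $r=o(\log d)$. We also determine, up to constants, the largest total correlation of an exactly rank-$r$ copula on such a subspace. At fixed score trace it has order $d^{-2/(r-1)}\log d$. The bound on the gain assumes no regularity of the factor, and the lower bounds hold on every subspace.

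## 1. Introduction

In Gaussian coordinates, a copula is a law $\pi$ on $\mathbb R^d$ whose $d$ marginals are standard Gaussian. Let $\gamma_d$ be the standard Gaussian density. The total correlation $\mathcal D_{\rm KL}(\pi\|\gamma_d)$ is the error of treating the coordinates as independent. Chen and van Leeuwen [7] reduce this error with the model
$$\pi_f(z)=f(V^\top z)\,\gamma_d(z),\qquad V\in\mathbb R^{d\times r},\quad V^\top V=I_r, \tag{1.1}$$
where $f$ is a probability density relative to $\gamma_r$. They choose $V$ from the copula score covariance $\mathbf C=\mathbb E_\pi[(\nabla\log(\pi/\gamma_d))^{\otimes2}]$. By the Gaussian log-Sobolev inequality [11], the best factor has error at most $\frac12\operatorname{Tr}((I-VV^\top)\mathbf C)$ [7, 21]. The same inequality limits the gain of any factor over independence:
$$\mathcal G(\pi,f):=\mathcal D_{\rm KL}(\pi\|\gamma_d)-\mathcal D_{\rm KL}(\pi\|\pi_f)\le\tfrac12\operatorname{Tr}(V^\top\mathbf CV). \tag{1.2}$$

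The model (1.1) is usually not a copula. Section SM4 of [7] computes its marginals and suggests restoring them by constraints on $f$. The identification result [7, Lem. 4.2] assumes that the true copula has the form (1.1), so its factor satisfies the same constraints. Both lead to the question studied here: *how much dependence can (1.1) carry when it is a copula?*

Each nonzero row of $V$ forces one projection of $f\gamma_r$ to be Gaussian. An infinite-dimensional family of factors remains. We show that on a generic subspace of small rank this whole family gains almost nothing over independence, and we determine the rate.

**Related work.** Certified dimension reduction [21] and its dimensional refinement [15] bound the error of the unconstrained reduction, and [8] analyzes the unconstrained copula estimator. The Gaussian log-Sobolev inequality has been improved under a Poincaré inequality [10], under moment and convexity conditions [4], and under orthogonality conditions combined with pointwise bounds on the density [3]. Our factors may be unbounded and may have disconnected support. A log-Sobolev inequality on couplings of two marginals, with a projected Fisher information, appears in [9].

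The closest relatives come from tomography with finitely many directions. It is classical that such data determine the low moments, and the null functions, called ghosts, are well understood [17, 18]. Logan [16] showed that a ghost on a disk has almost no low frequencies. Lemma 3.3 is a Gaussian-space form of his principle. Laws with finitely many common projections can be far apart in total variation [12], while Khalfin and Klebanov [13] and Klebanov and Rachev [14] bound their distance after smoothing or in weak metrics. Those estimates leave an additive error. To our knowledge, no inequality between entropy and Fisher information with a constant vanishing in the number of directions was known.

**Contributions.**

1. *The sharp order of the constant.* With exact marginals and a uniformly random subspace of fixed rank, the $\frac12$ in (1.2) becomes a constant of order $d^{-1/(r-1)}$.
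2. *A threshold for the rank.* Bounds with absolute constants show that the constant vanishes precisely when $r=o(\log d)$.
3. *The size of exactly low-rank dependence.* We find the largest total correlation at score trace $T$, up to constants, for all $0<T\le d^{1/(r-1)}$.

Section 2 describes the constraint and states the main theorem. Sections 3 and 4 give upper and lower bounds for deterministic subspaces. The longer proofs are in the appendices.

## 2. Reductions with exact marginals

Throughout, $2\le r\le d$, and $\gamma=\gamma_r$ denotes both the density and the measure. The norm $\|\cdot\|$ is that of $L^2(\gamma)$. For a law $\nu=\phi^2\gamma$ with $\phi\ge0$, write
$$H(\nu)=\mathcal D_{\rm KL}(\nu\|\gamma),\qquad I(\nu)=4\|\nabla\phi\|^2 .$$
The Ornstein–Uhlenbeck semigroup is $P_tf(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,W)$, where $\rho=e^{-t}$ and $W\sim\gamma$. For $\nu_t=(P_t\phi^2)\gamma$ we use the standard facts [1]
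$$H(\nu)\le\tfrac12I(\nu),\qquad I(\nu_t)\le I(\nu),\qquad 0\le H(\nu)-H(\nu_t)\le tI(\nu). \tag{2.1}$$

A target $\pi$ is any copula with $\sqrt{\pi/\gamma_d}\in W^{1,2}(\gamma_d)$. If $\nu$ is the law of $V^\top Z$ for $Z\sim\pi$, then $\mathcal G(\pi,f)=\int\log f\,d\nu$. Conditional Jensen gives $I(\nu)\le\operatorname{Tr}(V^\top\mathbf CV)$.

Let $\mathcal F(V)$ be the set of all factors $f$ for which $\pi_f$ has standard Gaussian marginals. Define $\kappa(V)\le\frac12$ as the least constant such that
$$\mathcal G(\pi,f)\le\kappa(V)\operatorname{Tr}(V^\top\mathbf CV)\quad\text{for all targets }\pi\text{ and all }f\in\mathcal F(V).$$
An exactly rank-$r$ copula $\pi_f$ has total correlation $H(f\gamma)$ and score trace $I(f\gamma)$. We therefore also define
$$D(V,T)=\sup\{H(f\gamma):f\in\mathcal F(V),\ I(f\gamma)\le T\}.$$
Taking $\pi=\pi_f$ gives $D(V,T)\le\kappa(V)T$. Thus $\kappa(V)$ dominates $\sup_TD(V,T)/T$, the log-Sobolev constant restricted to $\mathcal F(V)$. All our lower bounds hold for this smaller constant as well.

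### 2.1. The constraint on the reduced factor

Let $A$ be the set of normalized nonzero rows of $V$ and their negatives. It spans $\mathbb R^r$. We use two of its invariants.

- The *covering angle* $\theta\in(0,\pi/2)$ is the largest angle from a unit vector to $A$. Put $\tau=\tan^2\theta$.
- The *vanishing degree* $k$ is the least degree of a nonzero homogeneous polynomial that vanishes on $A$.

**Lemma 2.1 (Consequences of exact marginals).** *A density $f$ belongs to $\mathcal F(V)$ if and only if, for $U\sim f\gamma$, the projection $a\cdot U$ is standard Gaussian for every $a\in A$. In that case $M(\xi)=\mathbb Ee^{\xi\cdot U-\xi\cdot\xi/2}$ is entire on $\mathbb C^r$, and:*

*(i) $M=1$ on every line $\mathbb Ca$ with $a\in A$, and $|M(\zeta+i\eta)|\le e^{(\tau|\zeta|^2+|\eta|^2)/2}$;*

*(ii) $M-1$ vanishes to order at least $k$ at the origin, so $f-1$ and $P_tf-1$ are orthogonal to all polynomials of degree below $k$;*

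*(iii) $P_tf(x)=\mathbb EM(\rho(x+iW))\le(1-\rho^2)^{-r/2}e^{\tau|x|^2/2}$ for $t>0$.*

*Proof.* Let $a_i$ be row $i$ of $V$. Under $\pi_f$, coordinate $i$ is $a_i\cdot U$ plus an independent $N(0,1-|a_i|^2)$ variable. Dividing characteristic functions gives the equivalence.

The convex hull of $A$ contains the centered ball of radius $\cos\theta$. Convexity of the exponential therefore gives $\mathbb Ee^{\zeta\cdot U}\le e^{|\zeta|^2/(2\cos^2\theta)}$, and (i) follows. Every homogeneous Taylor term of $M-1$ vanishes on $A$, which gives (ii). For (iii), averaging $e^{\xi\cdot y-\xi\cdot\xi/2}$ over $\xi=\rho(x+iW)$ gives the Mehler kernel of $P_t$. The bound in (i) justifies Fubini's theorem and yields the inequality. ∎

At $r=1$ the same equivalence forces $f=1$, which is why we take $r\ge2$.

**Remark 2.2 (Polynomial score matching).** Under $\pi_f$ with $f\in\mathcal F(V)$, all Hermite moments of degrees $1,\dots,k-1$ vanish. The population score-matching system of [7] has right-hand side $|\alpha|_1\mathbb EH_\alpha$, so its solution is zero for every dictionary of degree below $k$. For generic rows, $k$ is the least $j$ with $\binom{j+r-1}{r-1}>d$. At $d=20$ this gives $k=20$ for $r=2$ and $k=5$ for $r=3$. A degree-four dictionary then detects no exactly rank-two or rank-three dependence.

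### 2.2. The constant on a generic subspace

Put $\delta_d=d^{-1/(r-1)}$.

**Theorem 2.3 (Dependence retained with exact marginals).** *Let $V$ be uniformly distributed over the $d\times r$ matrices with orthonormal columns.*

*(i) Fix $r\ge2$. There are $c_r,C_r>0$ such that, with probability tending to one as $d\to\infty$,*
$$c_r\delta_d\le\kappa(V)\le C_r\delta_d$$
*and, simultaneously for all $0<T\le1/\delta_d$,*
$$c_r\le\frac{D(V,T)}{T\min\{\delta_d,\ \delta_d^2\log(d+1/T)\}}\le C_r .$$

*(ii) There are absolute constants $c,C>0$ such that, for every sequence $2\le r(d)\le d$, with probability tending to one,*
$$\frac{c\,\delta_d}{\log(e/\delta_d)}\le\kappa(V)\le C\delta_d\log(e/\delta_d).$$
*Hence $\kappa(V)\to0$ in probability if and only if $r=o(\log d)$. If $r/\log d\to\infty$, then $\kappa(V)\to\frac12$.*

*The lower bounds hold for every $V$.*

*Proof.* See Appendix D.

**Example 2.4 (A Gaussian copula).** Fix $r$ and draw $V$ uniformly. Let $\Delta$ be the diagonal part of $VV^\top$, and let $\pi=N(0,\Sigma)$ with $\Sigma=I+VV^\top-\Delta$. Then
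$$\mathbb E\|\Delta\|_F^2=\frac{r(r+2)}{d+2},\qquad \mathbf C=(\Sigma-I)\Sigma^{-1}(\Sigma-I).$$
In probability, $\operatorname{Tr}\mathbf C\to r/2$ and the total correlation tends to $\frac r2(1-\log2)$. The discarded trace is at most $\|\Sigma^{-1}\|_{\rm op}\|\Delta\|_F^2$, so the unconstrained reduction on $V$ has error $O_p(1/d)$. By Theorem 2.3, every model (1.1) on $V$ with exact marginals has error at least $\frac r2(1-\log2)-o_p(1)$. Asymptotically, the constraint removes the entire gain.

## 3. Upper bounds

### 3.1. From integrability to the gain

Both upper bounds use the following proposition. It converts an integrability estimate for the smoothed factor into an inequality with no additive error.

**Proposition 3.1 (Transfer).** *Let $t>0$ and $p\ge4$. Suppose that $\int(P_tf)^p\,d\gamma\le3$ for every $f\in\mathcal F(V)$. Then $\kappa(V)\le t+C(1/k+1/p)$, with $C$ absolute.*

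*Proof.* See Appendix A.

### 3.2. A bound at every rank

**Theorem 3.2 (Bound with an absolute constant).** *For every $V$,*
$$\kappa(V)\le C\Big(\theta^2+\frac rk\log\Big(e+\frac kr\Big)\Big).$$

*Proof.* Call the bracket $\epsilon$. Since $\kappa\le\frac12$, we may assume that $\epsilon$ is below a small absolute constant. Then $\tau\le2\epsilon$, $k\ge r/\epsilon$, and $r\log(1/\epsilon)\le\epsilon k$.

Lemma 2.1 gives $|M-1|\le2e^{k/2}$ on $|\xi|=\sqrt k$. By the Schwarz lemma, $|M-1|\le2e^{-k/2}$ on $|\xi|\le\sqrt k/e$. Choose $t$ with $1-\rho^2=\lambda:=128\epsilon$, so that $t\le\lambda$, and put $F=P_tf$.

For $|x|^2\le k/16$, split the expectation in Lemma 2.1(iii) at $|W|^2=k/16$. This gives
$$F(x)\le1+2e^{-k/2}+e^{\tau k/32}e^{-\lambda k/64}(\lambda/2)^{-r/2}\le1+3e^{-\epsilon k}\le1+\epsilon .$$
For $|x|^2>k/16$, the inequality in Lemma 2.1(iii) gives $\log F\le\epsilon k/2+\epsilon|x|^2\le9\epsilon|x|^2$. With $p=1/(72\epsilon)$,
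$$\int F^p\,d\gamma\le2+\int_{|x|^2>k/16}e^{|x|^2/8}\,d\gamma\le2+e^{-k/128}2^{r/2}\le3 .$$
Apply Proposition 3.1. ∎

### 3.3. The sharp bound at fixed rank

The covering angle of random rows exceeds their typical spacing by a logarithmic factor. We therefore use a condition that tolerates isolated gaps. For $0<\delta<1/e$, put $L=\log(1/\delta)$. Call $V$ *$\delta$-spread* if, in every spherical cap of angular radius $\delta L$, the points within angle $\delta$ of $A$ occupy at least half the area. This holds when $\theta\le\delta$, and it implies $\theta\le2\delta L$.

For $f\in\mathcal F(V)$ and $\zeta,\eta\in\mathbb R^r$, define the Fourier transform of $f-1$ through a Gaussian window at $\zeta$:
$$\mathcal E(\zeta,\eta)=\int e^{i\eta\cdot w}\big(f(\zeta+w)-1\big)\,d\gamma(w)=e^{-|\eta|^2/2}\big(M(\zeta+i\eta)-1\big).$$
By Lemma 2.1, $|\mathcal E(\zeta,\eta)|\le2e^{\tau|\zeta|^2/2}$.

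**Lemma 3.3 (Missing local frequencies).** *There are $c_0,\delta_0>0$, depending only on $r$, with the following property. If $V$ is $\delta$-spread with $\delta\le\delta_0$, then $k\ge c_0/\delta$. Moreover, if $L\le R^2\le c_0/\delta$ and $R'=c_0/(\delta R)$, then*
$$|\mathcal E(\zeta,\eta)|\le e^{-R^2}\quad\text{whenever }\min(|\zeta|,|\eta|)\le R\text{ and }\max(|\zeta|,|\eta|)\le R' .$$

*Proof.* See Appendix B.

**Theorem 3.4 (Spread subspaces).** *Let $V$ be $\delta$-spread, with $\delta$ small enough in terms of $r$. Then*
$$\kappa(V)\le C_r\delta,\qquad D(V,T)\le C_r\delta^2T\log(1/\delta+1/T)\quad\text{for all }T>0 .$$

*Proof.* See Appendix B.

Informally, Lemma 3.3 says that at radius $R$ the factor can vary only on lengths below $\delta R$. Such variation costs Fisher information of order $(\delta R)^{-2}$ per unit of entropy, and placing it at radius $R$ costs order $R^2$. The sum is at least $2/\delta$.

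## 4. Lower bounds

**Theorem 4.1 (Dependence available on every subspace).** *For every $V$:*

*(i) $\kappa(V)\ge1/(2k)\ge\delta_d/(2(r-1))$;*

*(ii) $\kappa(V)\ge\frac12\sin^2\theta\ge\frac12\delta_d^2$;*

*(iii) if $r\ge4$, then $\kappa(V)\ge c\,d^{-1/(r-3)}$, with $c>0$ absolute;*

*(iv) $D(V,T)\ge c_rT\min\{\delta_d,\delta_d^2\log(d+1/T)\}$ for $0<T\le1/\delta_d$.*

*Proof.* See Appendix C.

The factors constructed in the proof are smooth, are bounded above and away from zero, and have bounded gradients. They therefore satisfy the regularity assumption of [7].

Theorem 3.4 with $\delta=\theta$, the bound $\kappa\le\frac12$, and Theorem 4.1(ii) give a deterministic criterion.

**Corollary 4.2 (When the gain vanishes).** *For every $V$, $\frac12\sin^2\theta\le\kappa(V)\le C_r\theta$. At fixed rank, $\kappa(V)\to0$ along a sequence if and only if the lines spanned by the rows become dense among all lines.*

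## 5. Limitations

The constants $C_r$ are not optimized, so the rates give no useful numerical bound at $d=20$. For growing rank, the two sides of Theorem 2.3(ii) differ by logarithmic factors in $1/\delta_d$. For $T>1/\delta_d$ we do not claim matching bounds on $D(V,T)$.

The results concern the family (1.1) on a given subspace. By Corollary 4.2, the constant stays away from zero when the row lines avoid a fixed cap, as they do for coordinate and block subspaces. The experiments of [7] use unconstrained factors and are unaffected.

## 6. Conclusion

Exact marginals turn a rank-$r$ copula into a tomography problem with $d$ views. On a generic subspace of fixed rank, they lower the log-Sobolev constant from $\frac12$ to order $d^{-1/(r-1)}$. A nonvanishing constant requires rank at least of order $\log d$. Below that rank, a model of the form (1.1) on a generic subspace must alter the marginals in order to gain a fixed fraction of the score trace.

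## Appendix A. Proof of Proposition 3.1

Let $I(\nu)<\infty$ and $F=P_tf$. Data processing and (2.1) give
$$\int\log f\,d\nu=H(\nu)-\mathcal D_{\rm KL}(\nu\|f\gamma)\le tI(\nu)+\int\log F\,d\nu_t .$$
Since $I(\nu_t)\le I(\nu)$, it suffices to prove that
$$\int\phi^2\log F\,d\gamma\le C(1/k+1/p)\|\nabla\phi\|^2\quad\text{for }0\le\phi\in W^{1,2}(\gamma). \tag{A.1}$$
By homogeneity we take $\phi=1+\psi$ with $\int\psi\,d\gamma=0$.

We have $\int e^{p\log_+F}d\gamma\le4$. For any $h$ of mean zero, the entropy variational inequality, followed by the log-Sobolev and Poincaré inequalities, gives
$$\int h^2\log_+F\,d\gamma\le\frac{\operatorname{Ent}_\gamma(h^2)+\|h\|^2\log4}{p}\le\frac4p\|\nabla h\|^2 . \tag{A.2}$$

*A pointwise inequality.* Define
$$(\ell,Q)=\begin{cases}\big(F-1,\ (F-1)^2/3\big),&F<1,\\ \big(\log F,\ F-1-\log F\big),&F\ge1.\end{cases}$$
Then $\ell^2\le3Q$, and
$$\phi^2\log F\le(F-1)+2\psi\ell-Q+\psi^2\log_+F. \tag{A.3}$$
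For $F\ge1$ this is an identity. For $F=1-y<1$ it follows from $\log F\le-y-y^2/2$, from $y\ge y^2$, and from $\psi^2+(1+\psi)^2/2\ge1/3$.

*Splitting by degree.* Let $n=\min(k-1,\lfloor p/4\rfloor)$. Write $\psi=\psi_0+\psi_1$, where $\psi_0$ is the projection onto polynomials of degree at most $n$. Then $\|\psi_1\|^2\le(1/k+4/p)\|\nabla\psi\|^2$. By Lemma 2.1(ii),
$$\int\psi_0\ell\,d\gamma=-\int_{F>1}\psi_0Q\,d\gamma .$$
Now $2\psi_1\ell\le Q/2+6\psi_1^2$ and $2|\psi_0|Q\le Q/2+2\psi_0^2Q$. Integrating (A.3) therefore gives
$$\int\phi^2\log F\,d\gamma\le6\|\psi_1\|^2+2\int\psi_0^2(F-1)_+\,d\gamma+\int\psi^2\log_+F\,d\gamma .$$
Use $(F-1)_+\le2\log_+F+F\mathbf 1_{F>e}$. The logarithmic terms are bounded by (A.2). Hypercontractivity gives $\|\psi_0\|_{L^4(\gamma)}^2\le3^n\|\psi_0\|^2$, so
$$\int_{F>e}\psi_0^2F\,d\gamma\le3^{p/4}(3e^{2-p})^{1/2}\|\nabla\psi\|^2\le\frac Cp\|\nabla\psi\|^2 .$$
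This proves (A.1). ∎

## Appendix B. Spread subspaces: proofs of Lemma 3.3 and Theorem 3.4

Constants in this appendix depend only on $r$. We take $\delta$ small enough that $\tau\le5\delta^2L^2\le1/8$. Let $B$ be the unit ball of $\mathbb R^r$.

### B.1. Polynomials that are small on the row lines

The following is a form of Yomdin's discrete Remez inequality [20].

**Lemma B.1.** *Let $Z\subset B$. Suppose that the points of $B$ within distance $\epsilon$ of $Z$ have volume at least $b=4^{-r}|B|/2$. There are $c_1>0$ and $C_1\ge1$ such that, for $1\le n\le c_1/\epsilon$, every complex polynomial $q$ of degree at most $n$ satisfies*
$$\sup_{w\in\mathbb C^r,\,|w|\le1}|q(w)|\le C_1^n\sup_Z|q| .$$

*Proof.* We use two results about a nonzero real polynomial $P$ of degree at most $m$.

- The $\epsilon$-neighborhood of its zero set meets $B$ in volume at most $Cm\epsilon$ when $m\epsilon\le1$ (Wongkew [19]).
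- $\sup_B|P|\le(4r|B|/|S|)^m\sup_S|P|$ for every $S\subset B$ of positive measure (Brudnyi and Ganzburg [5]).

Take $\lambda>\sup_Z|q|$ and $S=\{x\in B:|q(x)|\le\lambda\}$. A point of $B\setminus S$ within $\epsilon$ of $Z$ is within $\epsilon$ of a zero of $|q|^2-\lambda^2$. Hence $|S|\ge b-Cn\epsilon\ge b/2$ for small $c_1$. The second result, applied to $|q|^2$, gives $\sup_B|q|\le C^n\lambda$. To pass to the complex ball, apply Bernstein's one-variable bound $|q(z)|\le(1+2|z|)^n\sup_{[-1,1]}|q|$ in each coordinate of a cube inscribed in $B$. ∎

Let $Y$ be the union of the real lines through $A$. We claim that if
$$\delta L(|u|+R)\le R/4, \tag{B.1}$$
then $Z=\{w\in B:u+Rw\in Y\}$ satisfies the hypothesis of Lemma B.1 with $\epsilon=\delta(|u|+R)/R$.

Let $\Gamma$ be the cone of points within angle $\delta$ of $A$. For each $x\neq0$, average the indicator of $\Gamma\cap B(u,R/2)$ over the cap of angular radius $\delta L$ around $x$ in the sphere of radius $|x|$. This operation preserves the Lebesgue integral. For $x\in B(u,R/4)$ the cap lies in $B(u,R/2)$, so the average is at least $\frac12$. Thus $|\Gamma\cap B(u,R/2)|\ge bR^r$. Every point of this set is within $\epsilon R\le R/4$ of $Y$, which proves the claim.

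### B.2. Proof of Lemma 3.3

Take $u=0$ and $R=1$ in the claim. Lemma B.1 shows that no nonzero form of degree at most $c_1/\delta$ vanishes on $Y$. Hence $k>c_1/\delta$.

For the second assertion, let $c_0\le\min(c_1,1/8)$. Put $(\omega,u)=(1,\zeta)$ if $|\eta|\le|\zeta|$, and $(\omega,u)=(i,\eta)$ otherwise. Then $\zeta+i\eta=\omega(u+Rw_0)$ for some $w_0\in\mathbb C^r$ with $|w_0|\le1$. Since $|u|+R\le2R'$ and $L\le R^2$, condition (B.1) holds. We also have $\epsilon\le2c_0/R^2$ and $\tau|u|^2\le R^2$.

Write $\omega u=\zeta_0+i\eta_0$, and define the entire function
$$\Psi(w)=\big(M(\omega u+\omega Rw)-1\big)\exp\big(-|\eta_0|^2/2+i\eta_0\cdot\omega Rw\big).$$
It vanishes on $Z$. Writing $\omega Rw=\zeta'+i\eta'$, we have
$$|\Psi(w)|=|\mathcal E(\zeta_0+\zeta',\eta_0+\eta')|\,e^{|\eta'|^2/2}\le2e^{R^2(1+|w|^2)} .$$

Let $q$ be the Taylor polynomial of $\Psi$ of degree $n=\lfloor c_1R^2/(2c_0)\rfloor$, and put $s=eC_1$. Cauchy's estimates on the ball of radius $s$ give $|\Psi-q|\le2e^{R^2(1+s^2)}s^{-n}$ on the complex unit ball. The same quantity bounds $|q|$ on $Z$. By Lemma B.1,
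$$|\mathcal E(\zeta,\eta)|\le|\Psi(w_0)|\le4e^{R^2(1+s^2)-n}.$$
This is at most $e^{-R^2}$ when $c_0$ is small enough. ∎

### B.3. A pointwise bound on the smoothed factor

**Lemma B.2.** *Let $(r+1)L\le R^2\le c_0/\delta$ and $0<t\le1$. Suppose either that $|x|\le R$ and $\Omega=R'$, or that $|x|\le R'$ and $\Omega=R$. Then every $f\in\mathcal F(V)$ satisfies*
$$\log P_tf(x)\le C\delta+C\min\{(t\Omega^2)^{-1},(t\Omega^2)^{-2}\}.$$

*Proof.* Put $\zeta=\rho x$, $\sigma^2=e^{2t}-1$ and $g(w)=e^{-|w|^2/(2\sigma^2)}$. Then
$$P_tf(x)=(\rho\sigma)^{-r}\int g(w)f(\zeta+w)\,d\gamma(w).$$
Let $\vartheta(y)=\sum_{j\in\mathbb Z}e^{-y^2j^2/2}$. By Carneiro, Littmann and Vaaler [6, Thm. 3], the function $e^{-w^2/(2\sigma^2)}$ on $\mathbb R$ has a majorant with Fourier transform supported in $[-\omega,\omega]$ and integral $\sqrt{2\pi}\,\sigma\vartheta(\sigma\omega)$. Take $\omega=\Omega/\sqrt r$, abbreviate $\vartheta=\vartheta(\sigma\omega)$, and let $K\ge g$ be the product of $r$ such majorants.

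Since $\gamma\le(2\pi)^{-r/2}$, we have $\int K\,d\gamma\le(\rho\sigma)^r+\sigma^r(\vartheta^r-1)$. Fourier inversion and Lemma 3.3 give
$$\int K(w)\big(f(\zeta+w)-1\big)\,d\gamma(w)\le\sigma^r\vartheta^r\Omega^re^{-R^2}\le\sigma^r\vartheta^r\delta ,$$
where we used $\Omega\le1/\delta$. Because $f\ge0$, we may replace $g$ by $K$. With $y=(1+\delta)\vartheta^r\ge1$ this gives
$$P_tf(x)\le1+e^r(y-1)\le y^{e^r}.$$
Finally, $\sigma^2\ge2t$ and $\log\vartheta(z)\le C\min(z^{-2},z^{-4})$. ∎

### B.4. Proof of Theorem 3.4

*The constant.* Put $R_0^2=(r+1)L$ and $R_0'=c_0/(\delta R_0)$. We claim that
$$\log P_\delta f(x)\le C\delta(1+|x|^2)\quad\text{for all }x .$$
There are three ranges.

- For $|x|\le R_0$, use Lemma B.2 with $\Omega=R_0'$. Here $(\delta\Omega^2)^{-2}\le C\delta^2L^2\le C\delta$.
- For $R_0\le|x|\le R_0'$, use it with $\Omega=c_0/(\delta|x|)$ and $R=\min(|x|,\Omega)$. Here $(\delta\Omega^2)^{-1}\le C\delta|x|^2$.
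- For $|x|\ge R_0'$, Lemma 2.1(iii) gives the bound $CL+\tau|x|^2/2\le C\delta|x|^2$.

Thus $\int(P_\delta f)^p\,d\gamma\le3$ for $p=c/\delta$. Proposition 3.1 and $k\ge c_0/\delta$ give $\kappa(V)\le C\delta$.

*The total correlation.* Let $I(f\gamma)\le T$ and $H=H(f\gamma)<\infty$. Put
$$R^2=4(2r+3)\log(1/\delta+1/T),\qquad\text{so that}\quad\delta^{-2r}e^{-R^2/4}\le\delta^2T .$$
If $R^2>c_0/\delta$, the result follows from $H\le C\delta T$. Otherwise let $t=1/R'^2$, which lies in $[\delta^2,1/L]$, and write $X_s=\|P_sf-1\|^2$.

By Lemma B.2, $F=P_tf$ is bounded by a constant on $|x|\le R$. There $(F-1)^2\le C(F\log F-F+1)$. Elsewhere $F^2\le C\delta^{-2r}e^{|x|^2/8}$ by Lemma 2.1(iii). Hence
$$X_t\le CH+C\delta^{-2r}e^{-R^2/4}\le CH+C\delta^2T. \tag{B.2}$$

The Hermite coefficients of $P_sf$ are the coefficients of $M(e^{-s}\xi)$ in the monomials $\xi^\alpha/\sqrt{\alpha!}$. These monomials are orthonormal for the weight $\pi^{-r}e^{-|\xi|^2}$ on $\mathbb C^r$. Therefore
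$$X_s=\frac{e^{2rs}}{\pi^r}\iint|\mathcal E(\zeta,\eta)|^2e^{-|\zeta|^2}e^{-(e^{2s}-1)(|\zeta|^2+|\eta|^2)}\,d\zeta\,d\eta .$$
Take $s=(1+m)t\le1$ and split the integral into three regions.

- The region $|\eta|>R'$ contributes at most $e^{2r-2m}X_t$.
- The region $|\eta|\le R'$, $|\zeta|\le R$ contributes at most $C\delta^{-r}e^{-2R^2}$, by Lemma 3.3.
- The region $|\eta|\le R'$, $|\zeta|>R$ contributes at most $C\delta^{-r}e^{-R^2/2}$, since $|\mathcal E|^2\le4e^{|\zeta|^2/8}$.

Relative entropy is at most the $\chi^2$ divergence. Thus (2.1) and (B.2) give
$$H\le sT+X_s\le(1+m)tT+Ce^{-2m}H+C\delta^2T .$$
Fix $m$ with $Ce^{-2m}\le\frac12$. The requirement $s\le1$ then holds for small $\delta$. Absorbing the term in $H$ gives $H\le C\delta^2R^2T$. ∎

## Appendix C. Constructions: proof of Theorem 4.1

For a homogeneous polynomial $q$ of degree $n$ and $h\in C_c^\infty(\mathbb R^r)$, the marginal of $q(\partial)h$ along a unit vector $a$ is $q(a)$ times the $n$th derivative of the marginal of $h$. This follows by restricting Fourier transforms to $\mathbb Ra$.

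**Part (i).** We use the classical construction of ghosts. Let $q\neq0$ be a real form of degree $k$ vanishing on $A$, let $\chi\in C_c^\infty$, and put $u=q(\partial)(\chi\gamma)/\gamma$. Then $1+\epsilon u\in\mathcal F(V)$ for small $\epsilon$, and its ratio $H/I$ tends to $\|u\|^2/(2\|\nabla u\|^2)$ as $\epsilon\to0$.

Take $\chi=1$ near the origin and dilate it to infinity. Then $u$ converges in $W^{1,2}(\gamma)$ to a nonzero combination of Hermite polynomials of degree $k$, for which this ratio is $1/(2k)$.

Evaluation at the rows is injective on forms of degree $k-1$. Hence $d\ge\binom{k+r-2}{r-1}\ge(k/(r-1))^{r-1}$, which gives the second inequality.

**Part (ii).** Let $a_1,\dots,a_m$ be unit vectors on the distinct row lines. Choose a unit vector $v$ with $|v\cdot a_j|\le\cos\theta$ for all $j$. Products of linear forms give forms $q_j$ of degree $m-1$ such that $q_j(a_l)$ equals one for $l=j$ and zero otherwise.

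Let $b$ be a probability density supported in $B$ with $\sqrt b$ smooth, and put $b_\lambda=b(\cdot-\lambda v)$. Choose $w_0\in C_c^\infty(B)$ with the same moments of degree below $m-1$ as $b_\lambda$. It can be taken as a combination of fixed functions with coefficients polynomial in $\lambda$.

The marginal of $b_\lambda-w_0$ along $a_j$ is supported in $[-\lambda\cos\theta-1,\lambda\cos\theta+1]$ and has $m-1$ vanishing moments. It is therefore the $(m-1)$st derivative of a smooth function $h_j$ supported in that interval. Let $\chi_j$ be a smooth probability density on the unit ball of $a_j^\perp$, and set
$$w=w_0+\sum_{j=1}^mq_j(\partial)\big[h_j(a_j\cdot x)\,\chi_j(x-(a_j\cdot x)a_j)\big].$$
Then $w$ and $b_\lambda$ have the same marginals along $A$. The function $w$ is supported in $|x|\le\lambda\cos\theta+2$, and $w$ and $\nabla w$ are bounded by a polynomial in $\lambda$.

Fix $\beta\in(\cos^2\theta,1)$, and put $\epsilon=e^{-\beta\lambda^2/2}$ and $f=1+\epsilon(b_\lambda-w)/\gamma$. For large $\lambda$ the two supports are disjoint and $\epsilon|w|/\gamma\le\frac12$, so $f\in\mathcal F(V)$. The support of $w$ contributes $o(\epsilon)$ to the Fisher information. Thus
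$$I(f\gamma)\le\epsilon\int\big|2\nabla\sqrt{b_\lambda}+x\sqrt{b_\lambda}\big|^2dx+o(\epsilon)=\epsilon\big(\lambda^2+O(\lambda)\big).$$
The entropy integrand $f\log f-f+1$ is nonnegative. On the support of $b_\lambda$ it is at least $y\log y-y$, where $y=\epsilon b_\lambda/\gamma$. Hence
$$H(f\gamma)\ge\epsilon\big((1-\beta)\lambda^2/2-O(\lambda)\big).$$
Let $\lambda\to\infty$ and then $\beta\downarrow\cos^2\theta$.

For the second inequality, the squared sine of the angle between a uniform direction and a fixed line has the $\mathrm{Beta}(\frac{r-1}2,\frac12)$ law. Its distribution function is at most $s^{(r-1)/2}$. Covering the sphere therefore requires $d\sin^{r-1}\theta\ge1$.

**Part (iii).** Constants in this part are absolute. Put $\beta=(r-1)/2\ge3/2$. On the unit sphere with its uniform probability measure, let
$$Y=\frac{1+v\cdot\omega}2,\qquad g_v(\omega)=\frac{Y^n}{Z_n},\qquad Z_n=\frac{\Gamma(n+\beta)\Gamma(2\beta)}{\Gamma(n+2\beta)\Gamma(\beta)}\le\Big(\frac{2\beta}n\Big)^\beta .$$
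Under the density $g_v$, the variable $Y$ has the $\mathrm{Beta}(n+\beta,\beta)$ law, so $\mathbb E[(1-Y)/Y]\le\beta/n$. Since $|\nabla Y|^2=Y(1-Y)$ and $\log Y\ge-(1-Y)/Y$,
$$\int\frac{|\nabla g_v|^2}{g_v}\le n\beta,\qquad\int g_v\log g_v\ge\beta\log\frac n{2e\beta}.$$

The average of $g_v$ over the rotations fixing $a\in A$ is a polynomial of degree at most $n$ in $a\cdot\omega$. The average of $g_v$ over uniform $v$ is $1$. By Carathéodory's theorem, some mixture $g$ of at most $d(n+1)+1\le3dn$ of the densities $g_v$ has rotational average $1$ around every $a\in A$.

Convexity gives $\int|\nabla g|^2/g\le n\beta$. Superadditivity of $x\log x$ shows that mixing lowers the entropy by at most $\log(3dn)$. For $n=\lceil\Lambda\beta d^{1/(\beta-1)}\rceil$ with $\Lambda\ge1$, we obtain
$$\int g\log g\ge(\beta-1)\log\Lambda-5\beta .$$

Let $h$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
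$$R^2=\sqrt{n\beta},\qquad\chi(x)=\tfrac12h(|x|^2-R^2)^2,\qquad f=1-\chi+\chi\,g(x/|x|).$$
The rotational averages show that $f\in\mathcal F(V)$.

Let $\mu=\int\chi\,d\gamma$. The density of $|W|^2$ is a nondecreasing function times $e^{-y/2}$, so $\gamma(|x|\ge R)\le2e^{1/2}\mu$. The functions $\chi\log(1/\chi)\le1$ and $|\nabla\chi|^2/\chi\le CR^2$ vanish for $|x|<R$. Superadditivity of $x\log x$ and subadditivity of $|\nabla f|^2/f$ now give
$$H(f\gamma)\ge\mu\Big(\int g\log g-C\Big),\qquad I(f\gamma)\le C\mu\Big(R^2+\frac{n\beta}{R^2}\Big).$$
For a large absolute $\Lambda$, the ratio is at least $c\sqrt{\beta/n}\ge c'd^{-1/(r-3)}$.

**Part (iv).** Constants in this part depend on $r$, and $\|\cdot\|_2$ is the Lebesgue norm. Let $\mathcal H_n$ be the space of functions $v(w)=q(w)e^{-|w|^2/2}$ with $q$ a real polynomial of degree at most $n$. The orthonormal Hermite functions $\varphi_\alpha$ satisfy Mehler's bound $\sum_\alpha\rho^{|\alpha|}\varphi_\alpha^2\le(\pi(1-\rho^2))^{-r/2}$. Taking $\rho=e^{-1/n}$ gives
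$$\sum_{|\alpha|\le n}\varphi_\alpha^2\le Cn^{r/2},\qquad\|v\|_\infty^2\le Cn^{r/2}\|v\|_2^2\quad(v\in\mathcal H_n). \tag{C.1}$$

Set
$$n=\big\lceil(2\,r!\,d)^{1/(r-1)}\big\rceil,\qquad X=\delta_d^2T\le\delta_d,\qquad s=\min\Big\{1,\frac{\log(1/X)}{2n}\Big\}.$$
For $v\in\mathcal H_n$, put $u(x)=v(x/\sqrt s)$. Each marginal of $u\gamma$ is a polynomial of degree at most $n$ times a fixed Gaussian. Requiring the marginals along $A$ to vanish therefore imposes at most $d(n+1)\le\frac12\dim\mathcal H_n$ linear conditions. The solutions form a space of dimension between $cn^r$ and $Cn^r$.

*A solution with small supremum.* Let $v$ be a standard Gaussian element of this space. By (C.1), its pointwise variance is at most $Cn^{r/2}$. Applying (C.1) to $v^m(w/\sqrt m)\in\mathcal H_{nm}$ gives
$$\mathbb E\|v\|_\infty^{2m}\le C(nm^2)^{r/2}\,\mathbb E\!\int v^{2m}\le C(nm^2)^{r/2}(2m)^m(Cn^{r/2})^{m-1}n^r .$$
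With $m=\lceil\log n\rceil$ we get $\mathbb E\|v\|_\infty^2\le Cn^{r/2}\log n$, while $\mathbb E\|v\|_2^2\ge cn^r$. We may therefore fix a solution $v\ne0$ with $\|v\|_\infty^2\le Cn^{-r/2}(\log n)\|v\|_2^2$.

*Its Gaussian norms.* On $\mathcal H_n$ the operator $-\Delta+|w|^2$ is at most $2n+r$. Jensen's inequality then gives $\|u\|^2\ge cs^{r/2}e^{-sn}\|v\|_2^2$. Since $sn\ge c\log n$, $r\ge2$ and $e^{sn}\le X^{-1/2}$,
$$\|u\|_\infty^2\le C(sn)^{-r/2}(\log n)e^{sn}\|u\|^2\le CX^{-1/2}\|u\|^2 .$$
The function $\tilde v=ve^{-s|w|^2/4}$ lies in the eigenspaces of $-\Delta+(1+s/2)^2|w|^2$ with eigenvalues at most $(1+s/2)(2n+r)$. Also $e^{-s|w|^2/4}\nabla v=\nabla\tilde v+\frac s2w\tilde v$. Consequently $\|\nabla u\|^2\le C(n/s)\|u\|^2$.

*Scaling.* Normalize $u$ so that $\|u\|^2=c'sT/n\le c'X\log(1/X)$. For small $c'$ we have $\|u\|_\infty\le\frac12$ and $2\|\nabla u\|^2\le T$. Then $f=1+u$ belongs to $\mathcal F(V)$, satisfies $I(f\gamma)\le T$, and has
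$$H(f\gamma)\ge\tfrac13\|u\|^2\ge cT\min\{\delta_d,\delta_d^2\log(1/X)\}.$$
Finally, $1/X\ge\max(1/\delta_d,1/T)$, so $\log(1/X)\ge c\log(d+1/T)$. ∎

## Appendix D. Random subspaces: proof of Theorem 2.3

*Lower bounds.* Those in (i) are parts (i) and (iv) of Theorem 4.1. For (ii), suppose first that $r-3\ge\max(1,\log(1/\delta_d))$. Then $d^{-1/(r-3)}\ge e^{-2}\delta_d$, and part (iii) applies. Otherwise $r-1\le3\log(e/\delta_d)$, and part (i) applies. The limit $\frac12$ follows from part (ii).

*Reduction to independent directions.* Write $V=G(G^\top G)^{-1/2}$, where $G$ is a standard Gaussian $d\times r$ matrix. The normalized rows of $V$ are the images of independent uniform points $v_1,\dots,v_d$ under $v\mapsto Sv/|Sv|$, with $S=(G^\top G/d)^{-1/2}$. We have $\mathbb E\|G^\top G/d-I\|_F^2=r(r+1)/d$. If $r\le1+\log d$, this map is therefore $2$-bi-Lipschitz with probability tending to one.

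*Fixed rank.* Let $\delta=\Lambda\delta_d$ and $L=\log(1/\delta)$. Partition the sphere into the Voronoi cells of a maximal $\delta/4$-separated set. The cells have diameter at most $\delta/2$ and measure comparable to $\delta^{r-1}$. A cap of radius $3\delta L$ meets at most $J=\lceil CL^{r-1}\rceil\ge L$ cells.

For $\alpha>0$, the probability that at least $\alpha J$ of these cells contain no $v_i$ is at most $2^J\exp(-c\alpha J\Lambda^{r-1})$. This is at most $\delta^r$ when $\Lambda=\Lambda(r,\alpha)$ is large. Take a union bound over the $O(\delta^{1-r})$ cell centers. With probability tending to one, in every cap of radius $2\delta L$ the points farther than $\delta/2$ from all the $v_i$ have measure at most $C\alpha(\delta L)^{r-1}$.

For small $\alpha$, the bi-Lipschitz map then shows that $V$ is $\delta$-spread. Theorem 3.4 and the inequality $D(V,T)\le\kappa(V)T$ complete (i).

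*Arbitrary rank.* Since $\kappa\le\frac12$, we may assume $\delta_d\le1/16$, which implies $r\le1+\log d$. Put $\varrho=\sqrt{\delta_d}$. The sphere has a Euclidean $\varrho$-net of size at most $(3/\varrho)^r\le d^2$. A cap of Euclidean radius $\varrho$ has measure at least $\frac12(\varrho/2)^{r-1}\ge\frac12d^{-3/4}$ [2, Lem. 2.3]. Except with probability $d^2e^{-d^{1/4}/2}$, every such cap centered on the net contains some $v_i$. Thus $\theta^2\le C\delta_d$ with probability tending to one.

The degree $k$ is invariant under invertible linear maps. Each independent point almost surely imposes a new condition on a nonzero space of forms. Hence
$$d<\binom{k+r-1}{r-1}\le\Big(\frac{e(k+r-1)}{r-1}\Big)^{r-1},$$
which gives $k/r\ge1/(4e\delta_d)$. Theorem 3.2 completes (ii). ∎

## References

[1] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

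[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, MSRI Publ. 31, 1997, pp. 1–58.

[3] J.-P. Bartier, A. Blanchet, J. Dolbeault, and M. Escobedo, *Improved intermediate asymptotics for the heat equation*, Appl. Math. Lett., 24 (2011), pp. 76–81.

[4] G. Brigati, J. Dolbeault, and N. Simonov, *Stability for the logarithmic Sobolev inequality*, arXiv:2303.12926.

[5] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR-Izv., 7 (1973), pp. 345–356.

[6] E. Carneiro, F. Littmann, and J. D. Vaaler, *Gaussian subordination for the Beurling–Selberg extremal problem*, Trans. Amer. Math. Soc., 365 (2013), pp. 3493–3534.

[7] J. Chen and P. J. van Leeuwen, *Copula Active Subspaces I: A score-covariance method for reduced-order non-Gaussian density estimation*, arXiv:2609.36142.

[8] J. Chen and P. J. van Leeuwen, *Copula Active Subspaces II: Error decomposition, a posteriori estimation, and sharpness of the bounds*, arXiv:2610.14498.

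[9] G. Conforti, D. Lacker, and S. Pal, *Projected Langevin dynamics and a gradient flow for entropic optimal transport*, arXiv:2309.08598.

[10] M. Fathi, E. Indrei, and M. Ledoux, *Quantitative logarithmic Sobolev inequalities and stability estimates*, Discrete Contin. Dyn. Syst., 36 (2016), pp. 6835–6853.

[11] L. Gross, *Logarithmic Sobolev inequalities*, Amer. J. Math., 97 (1975), pp. 1061–1083.

[12] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp, *Existence of probability measures with given marginals*, Ann. Probab., 19 (1991), pp. 1781–1797.

[13] L. A. Khalfin and L. B. Klebanov, *A solution of the computer tomography paradox and estimating the distances between the densities of measures with the same marginals*, Ann. Probab., 22 (1994), pp. 2235–2241.

[14] L. B. Klebanov and S. T. Rachev, *Proximity of probability measures with common marginals in a finite number of directions*, IMS Lecture Notes Monogr. Ser., 28 (1996), pp. 162–174.

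[15] M. T. C. Li, T. Cui, F. Li, Y. Marzouk, and O. Zahm, *Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities*, arXiv:2406.13036.

[16] B. F. Logan, *The uncertainty principle in reconstructing functions from projections*, Duke Math. J., 42 (1975), pp. 661–706.

[17] A. K. Louis, *Ghosts in tomography: the null space of the Radon transform*, Math. Methods Appl. Sci., 3 (1981), pp. 1–10.

[18] F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.

[19] R. Wongkew, *Volumes of tubular neighbourhoods of real algebraic varieties*, Pacific J. Math., 159 (1993), pp. 177–184.

[20] Y. Yomdin, *Remez-type inequality for discrete sets*, Israel J. Math., 186 (2011), pp. 45–60.

[21] O. Zahm, T. Cui, K. Law, A. Spantini, and Y. Marzouk, *Certified dimension reduction in nonlinear Bayesian inverse problems*, Math. Comp., 91 (2022), pp. 1789–1835.
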